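\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage{geometry}
\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vh}{{\bm h}}
\newcommand{\vu}{{\bm u}}
\newcommand{\vv}{{\bm v}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vp}{{\bm p}}
\newcommand{\vt}{{\bm t}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vs}{{\bm \sigma}}
\newcommand{\QM}{\textup{($L_1$-$L_2$-QM)}}
\newcommand{\QMI}{\textup{($L_1$-$L_2$-QM-Ineq)}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\Diag}{Diag}

\title{The Continuous Relaxation of Sparse PCA has an All-or-Nothing Hardness Threshold at $2/\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

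\begin{document}

\maketitle
\begin{abstract}
The continuous relaxation of Sparse Principal Component Analysis (SPCA) maximizes a quadratic form over the unit vectors of $\mathbb{R}^n$ with $L_1$ norm at most $\sqrt{k}$. Li and Xia proved that solving it exactly is NP-hard. This paper shows that for every prescribed $k$ with $1<k\le(2/\pi-\varepsilon)n$, it is NP-hard even to find a direction whose squared correlation with some maximizer beats a random guess by a factor $n^{\varepsilon}$. The constant $2/\pi$ is sharp: above it, ordinary PCA achieves constant correlation. Exact solution remains NP-hard for all $1<k\le n-n^{\varepsilon}$, and this range is best possible under the Exponential Time Hypothesis. The hardness results hold for positive definite matrices, and also for the variant with two norm inequalities.
\end{abstract}

\vspace{1em}

\section{Introduction}
\label{sec:intro}

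Given a symmetric matrix $\bm A\in\mathbb{R}^{n\times n}$ and a radius $R>0$, we study the problem
\begin{equation}
    (L_1\text{-}L_2\text{-QM})\ \max_{\vx \in \mathbb{R}^n} \vx^\top \bm{A} \vx \quad \text{s.t.} \quad \|\vx\|_1 \le 1, \;\; \|\vx\|_2 = R.
\end{equation}
This model is due to Jolliffe et al.\ \cite{jolliffe} and underlies the sparse principal components of Witten et al.\ \cite{witten}. We write $k=1/R^2$ throughout, and $k$ need not be an integer. When it is, \QM{} is a rescaled relaxation of
\begin{equation}
    (\text{SPCA}) \ \max_{\vx \in \mathbb{R}^n} \vx^\top \bm{A} \vx \quad \text{s.t.} \quad \|\vx\|_0 \le k, \;\; \|\vx\|_2 = 1,
\end{equation}
because a vector with at most $k$ non-zero entries satisfies $\|\vx\|_1\le\sqrt{k}\,\|\vx\|_2$. Replacing the sphere by a ball gives
\begin{equation}
    (L_1\text{-}L_2\text{-QM-Ineq}) \  \max_{\vx \in \mathbb{R}^n} \vx^\top \bm{A} \vx \quad \text{s.t.} \quad \|\vx\|_1 \le 1, \;\; \|\vx\|_2 \le R.
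\end{equation}
For $R\ge1$ this is quadratic maximization over the $L_1$ ball, which Hsia \cite{hsia} showed to be NP-hard.

The closest earlier work is that of Li and Xia \cite{lixia}. They observed that \QM{} is infeasible or easy unless $1<k<n$, and they used the Motzkin--Straus theorem to prove that both relaxations are NP-hard. In their reduction $k$ is the size of the clique being sought. The reduction therefore does not treat a fixed $k$, for which (SPCA) itself can be solved in polynomial time by enumerating supports.

Other known lower bounds concern the objective value. For positive semidefinite matrices, Chan et al.\ \cite{chan} proved that (SPCA) has no polynomial-time approximation scheme unless P${}={}$NP, and no constant-factor approximation under the Small-Set Expansion Hypothesis. The second statement carries over to the relaxation by a comparison of Dey et al.\ \cite{dey}. Recently, Bhattiprolu \cite{bhattiprolu} proved almost-polynomial inapproximability of the largest $L_2/L_1$ ratio on a subspace, and hence of quadratic maximization over the $L_1$ ball, assuming that NP has no randomized quasi-polynomial algorithms.

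In applications the object of interest is the maximizing direction, and hardness of the value does not exclude a good estimate of that direction. Call a positive semidefinite matrix $\bm X$ of trace one an \emph{estimate}, and define its \emph{overlap} by
\begin{equation}
    \ov(\bm X)=\max\Bigl\{\frac{\vx^\top\bm X\vx}{\|\vx\|_2^2}\ :\ \vx \text{ is a global maximizer}\Bigr\}.
\end{equation}
For a unit vector $\vu$, the overlap of $\vu\vu^\top$ is the squared cosine of the angle between $\vu$ and the nearest maximizer. The definition also covers lists of vectors, subspaces, and solutions of semidefinite relaxations. A uniformly random guess corresponds to $\bm X=\bm I/n$, whose overlap is $1/n$.

For which $k$ can an efficient algorithm do substantially better than this guess, and for which $k$ can it solve the problem exactly? We show that overlap $n^{-1+\varepsilon}$ is NP-hard to achieve whenever $1<k\le(2/\pi-\varepsilon)n$, whereas the leading eigenvectors of $\bm A$ give constant overlap once $k\ge(2/\pi+\varepsilon)n$. We also show that exact solution is NP-hard whenever $1<k\le n-n^{\varepsilon}$, and takes subexponential time when $n-k=n^{o(1)}$.

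\section{Main results}
\label{sec:main}

We begin with three known results, then treat the tractable regimes, and finally prove hardness. Vectors and matrices are set in bold, $\ve_i$ is a standard basis vector, $\bm 1$ is the all-ones vector, and $\|\bm U\|$ is the spectral norm of $\bm U$. The standard simplex of the appropriate dimension is denoted by $\Delta$. The inputs $\bm A$ and $k$ are rational, as are the estimates returned by algorithms.

\begin{lemma}[Motzkin--Straus Theorem \cite{motzkin}]
\label{lem:MS}
If a graph $G$ has adjacency matrix $\bm B$ and clique number $\omega(G)$, then $\max_{\vz\in\Delta}\vz^\top\bm B\vz=1-1/\omega(G)$.
\end{lemma}

\begin{lemma}[Indyk \cite{indyk}]
\label{lem:indyk}
For each fixed $\delta\in(0,1)$, one can compute in deterministic time polynomial in $M$ a rational matrix $\bm E$ with $M$ columns and $M^{1+o(1)}$ rows such that
\begin{equation}
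\label{eq:embed}
    (1-\delta)\|\vh\|_2\le\|\bm E\vh\|_1\le(1+\delta)\|\vh\|_2\qquad\forall\,\vh\in\mathbb{R}^M.
\end{equation}
\end{lemma}

\begin{lemma}[The $\pi/2$ Theorem, dual form \cite{nesterov}]
\label{lem:groth}
Every positive semidefinite $\bm Q\in\mathbb{R}^{p\times p}$ satisfies
\[
    \min\{\bm 1^\top\bm w:\ \Diag(\bm w)\succeq\bm Q\}\le\frac{\pi}{2}\max_{\vs\in\{\pm1\}^p}\vs^\top\bm Q\vs .
\]
\end{lemma}

Lemma \ref{lem:groth} is also known as the little Grothendieck inequality.

The next two lemmas limit what any hardness theorem can say. The first bounds the number of faces of the $L_1$ ball that need to be examined. Treating each face as a trust-region problem is a known technique \cite{bienstock,hsiasheu}.

\begin{lemma}
\label{lem:exact}
For $1<k<n$, the problem \QM{} can be solved exactly in time $(2n+1)^{14(n-k)}$ times a polynomial in the input size.
\end{lemma}

\begin{proof}
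Put $c=n-k$, and let $\vv$ be a leading eigenvector of $\bm A$ with $\|\vv\|_2=R$. If $\vv$ is feasible, it is optimal. Otherwise, take a maximizer $\vx$ with $\vv^\top\vx\ge0$. The objective is non-increasing along the circular arc from $\vv$ to $\vx$, so we may assume that $\vx$ is the first feasible point of this arc. Then $\|\vx\|_1=1$, and each $\vy\in\{\vv,\vx,\vv+\vx\}$ satisfies $\|\vy\|_1\ge\sqrt k\,\|\vy\|_2$. Writing $|\vy|$ for the entrywise absolute value and $\rho=\sqrt{2c/n}$, we obtain
\begin{equation}
\label{eq:flat}
    \Bigl\|\,|\vy|-\frac{\|\vy\|_2}{\sqrt n}\bm 1\Bigr\|_2^2\le2\bigl(1-\sqrt{k/n}\bigr)\|\vy\|_2^2\le\rho^2\|\vy\|_2^2 .
\end{equation}
Let $I=\{i:v_ix_i<0\}$ and $\vy=\vv+\vx$, so that $\|\vy\|_2\ge\sqrt2R$. For $i\in I$ we have $|y_i|=\bigl||v_i|-|x_i|\bigr|$. Applying \eqref{eq:flat} to all three vectors gives
\[
    \bigl(\sqrt{|I|/n}-\rho\bigr)\|\vy\|_2\le\|\vy_I\|_2\le2\rho R\le\sqrt2\rho\|\vy\|_2 .
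\]
Hence $|I|\le2(1+\sqrt2)^2c<12c$.

A point of the sphere with $L_1$ norm at least $1$ has at most $c$ zero entries. Let $\mathcal S$ consist of all $\vs\in\{0,\pm1\}^n$ with at most $c$ zeros and at most $12c$ indices satisfying $\sigma_iv_i<0$. The sign vector of $\vx$ lies in $\mathcal S$. Each member of $\mathcal S$ differs from the sign vector of $\vv$ in at most $14c$ places, so $|\mathcal S|\le(2n+1)^{14c}$.

Among the maximizers with $L_1$ norm $1$ and sign vector in $\mathcal S$, now let $\vx$ have the smallest support $S$, and let $\vs$ be its sign vector. Write $\vx=\vs/|S|+\vu$. Then $\vu$ lies in the space $T$ of vectors supported on $S$ and orthogonal to $\vs$, and $\|\vu\|_2^2=s:=R^2-1/|S|$. If $s=0$, then $\vs$ determines $\vx$. Otherwise, $\vu$ is a local maximizer, on a sphere in $T$, of a function $\vu^\top\bm C\vu+2\bm b^\top\vu$. Here the symmetric operator $\bm C$ on $T$ and the vector $\bm b\in T$ are determined by $\bm A$ and $\vs$. Thus, for some $\lambda$,
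\begin{equation}
\label{eq:trs}
    (\lambda\bm I-\bm C)\vu=\bm b,\qquad\|\vu\|_2^2=s .
\end{equation}

If $\lambda$ is not an eigenvalue of $\bm C$, it is one of at most $2n$ roots of $\|(\lambda\bm I-\bm C)^{-1}\bm b\|_2^2=s$, and it determines $\vu$. If $\lambda$ is an eigenvalue, the solutions of \eqref{eq:trs} form a sphere in a translate of the eigenspace, and the objective is constant on this sphere. The sphere has at most two points or is connected. In the connected case all its points give the sign vector $\vs$, since the first coordinate to vanish along a path would contradict the minimality of $S$. Any one point of it is then optimal.

Each $\vs\in\mathcal S$ therefore yields $O(n)$ candidates, and the best feasible candidate is optimal. The coordinates of each candidate lie in a number field of degree at most $2n$. The candidates can be computed, tested and compared in polynomial time by standard algorithms for real algebraic numbers \cite{bpr}.
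\end{proof}

\begin{lemma}
\label{lem:pca}
Suppose that $(2/\pi+\varepsilon)n\le k\le n$ with $\varepsilon>0$, and let $D=\min\{n,\lceil2/\varepsilon\rceil+1\}$. If $\bm\Pi$ is the orthogonal projector onto the span of $D$ leading eigenvectors of $\bm A$, then $\ov(\bm\Pi/D)\ge\varepsilon^3/768$ for \QM.
\end{lemma}

\begin{proof}
Since $\varepsilon<1/2$, we have $D\le3/\varepsilon$. It suffices to find a maximizer $R\vx$ with $\|\bm\Pi\vx\|_2\ge\varepsilon/16$, and we may assume that $D<n$.

A standard Gaussian vector in the range of $\bm\Pi$ has expected $L_1$ norm $\sqrt{2/\pi}\sum_i\sqrt{\Pi_{ii}}\le\sqrt{2nD/\pi}$. Its $L_2$ norm has second moment $D$ and variance at most $1$, and hence mean at least $\sqrt{D-1}$. The range of $\bm\Pi$ therefore contains a unit vector $\vg$ with
\[
    \|\vg\|_1\le\sqrt{\frac{2nD}{\pi(D-1)}}\le\sqrt{\Bigl(\frac2\pi+\frac\varepsilon2\Bigr)n}\le\sqrt k-\frac\varepsilon4\sqrt n .
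\]
Subtract a multiple of $\bm I$ from $\bm A$ so that the optimal value is $0$, and let $\lambda_D$ be the $D$-th largest eigenvalue. If $\lambda_D\ge0$, then $R\vg$ is a maximizer and we are done.

Suppose that $\lambda_D<0$. Let $R\vx$ be a maximizer, put $\vp=\bm\Pi\vx$, and assume for a contradiction that $\rho:=\|\vp\|_2<\varepsilon/16$. From $0=\vx^\top\bm A\vx\le\vp^\top\bm A\vp+\lambda_D(1-\rho^2)$ we get $\vp^\top\bm A\vp\ge|\lambda_D|(1-\rho^2)$. Choose the sign in $\vy=\vg\pm2\vp$ so that the cross term of $\vy^\top\bm A\vy$ is non-negative. Then
\[
    \vy^\top\bm A\vy\ge\lambda_D+4|\lambda_D|(1-\rho^2)>0,
\]
while
\[
    \|\vy\|_1\le\sqrt k-\Bigl(\frac\varepsilon4-2\rho\Bigr)\sqrt n\le\sqrt k\,(1-2\rho)\le\sqrt k\,\|\vy\|_2 .
\]
So $R\vy/\|\vy\|_2$ is feasible and has positive value, a contradiction.
\end{proof}

The matching lower bounds rest on two constructions. The first places a clique instance in an arbitrarily small share of the $L_1$ budget.

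\begin{lemma}
\label{lem:graph}
Let $G$ be a graph on $m$ vertices with adjacency matrix $\bm B$, let $\ell$ be an integer with $2\le\ell\le m$, and let $0<\tau\le1/8$. For $h\in\mathbb{R}$ and $\vz\in\mathbb{R}^m$, write $Z=\bm 1^\top\vz$ and define
\[
    F_G(h,\vz)=(h+Z)^2-\frac12(Z-\tau h)^2+\frac{\tau^2}{2}\Bigl[\vz^\top\bm B\vz-\Bigl(1-\frac1{\ell-1}\Bigr)Z^2\Bigr].
\]
Put $\varphi(G)=\max_{(h,\vz)\in\Delta}F_G(h,\vz)$ and $\gamma=\tau^4/(8m^2)$. Then:
\begin{enumerate}
    \item[\textup{(a)}] $0<\varphi(G)\le2$, and $F_G(h,\vz)\le\varphi(G)(|h|+\|\vz\|_1)^2$ for all $(h,\vz)$;
    \item[\textup{(b)}] if $\omega(G)<\ell$, then $\varphi(G)\le1$;
    \item[\textup{(c)}] if $\omega(G)\ge\ell$, then $\varphi(G)\ge1+\gamma$, and every maximizer on $\Delta$ has $Z\le2\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
All coefficients of $F_G$ are positive, so $F_G(h,\vz)\le F_G(|h|,|\vz|)$. On $\Delta$ we have $h+Z=1$, and the bracket is at most $1$. Together with homogeneity, this proves (a). If $\omega(G)<\ell$, the bracket is non-positive on $\Delta$ by Lemma \ref{lem:MS}, which proves (b).

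For (c), take $h=1/(1+\tau)$ and spread the mass $Z=\tau h\ge\tau/2$ evenly over an $\ell$-clique. The bracket equals $Z^2/(\ell(\ell-1))$, so $\varphi(G)\ge1+\gamma$. Finally, every point of $\Delta$ with value at least $1$ satisfies $(Z-\tau h)^2\le\tau^2$, and hence $Z\le2\tau$.
\end{proof}

The rest of the budget must be spent without revealing the maximizer. It cannot be spent on a non-negative vector, because such a vector has squared cosine about $k/n$ with $\bm 1$. The second construction supplies many signed vectors for this purpose. Norm embeddings have been used in hardness proofs before, for example in \cite{regev,bhattiprolu}. Here we need one that is exactly tight on the coordinate axes and has a small spectral norm.

\begin{lemma}
\label{lem:carrier}
Fix $\beta>0$. For all sufficiently large $M$ and all $N\ge M^{1+\beta}$, one can compute in deterministic time polynomial in $N$ a matrix $\bm U\in\mathbb{Q}^{N\times M}$ such that
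\[
    \|\bm U\ve_b\|_1=1\quad\forall\, b,\qquad
    \|\bm U\vh\|_1\ge\|\vh\|_2\quad\forall\,\vh,\qquad
    \|\bm U\|^2\le(1+\beta)\frac{\pi}{2N}.
\]
\end{lemma}

\begin{proof}
Fix a rational $\alpha\in(0,1)$ with $(1+\alpha)^3/(1-\alpha)\le1+\beta$, and put $\delta=(\alpha/100)^2$. Apply Lemma \ref{lem:indyk} with $\delta/3$, and divide each column by its $L_1$ norm. The resulting matrix $\bm E$ satisfies \eqref{eq:embed} and $\|\bm E\ve_b\|_1=1$ for all $b$.

\textbf{Error near an axis:}
We claim that for every $\vh$ and every $b$,
\begin{equation}
\label{eq:axis}
    \|\bm E\vh\|_1\ge\|\vh\|_2-3\sqrt\delta\,t,\qquad\text{where } t=\|\vh-h_b\ve_b\|_2 .
\end{equation}
If $t\ge\sqrt\delta\|\vh\|_2$, this follows from \eqref{eq:embed}. Otherwise, $|h_b|\ge\|\vh\|_2-t^2/\|\vh\|_2\ge\|\vh\|_2-\sqrt\delta\,t$. Let $\vs$ be the sign vector of $\bm E\ve_b$, and put $\vy=\bm E^\top\vs$. Then $y_b=1$, and $\|\vy\|_2\le1+\delta$ by \eqref{eq:embed}, so $\|\vy-\ve_b\|_2\le2\sqrt\delta$. Hence $\|\bm E\vh\|_1\ge|\vy^\top\vh|\ge|h_b|-2\sqrt\delta\,t$, which proves \eqref{eq:axis}.

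\textbf{Removing the error:}
Let $J=\lceil8\ln M\rceil$. Assign to the indices $1,\dots,M$ binary words of length $J$ with pairwise Hamming distance at least $J/4$. A greedy search does this in polynomial time, since a Hamming ball of radius $J/4$ contains at most a fraction $e^{-J/8}\le1/M$ of all words. For $i\in\{0,1\}$, let $\vh^{j,i}$ agree with $\vh$ on the indices whose $j$-th bit is $i$, and vanish elsewhere. Stacking $2J+1$ matrices gives a matrix $\bm W$ with $p=M^{1+o(1)}$ rows such that
\[
    \|\bm W\vh\|_1=(1-\alpha)\|\bm E\vh\|_1+\frac\alpha J\sum_{j=1}^J\bigl(\|\bm E\vh^{j,0}\|_1+\|\bm E\vh^{j,1}\|_1\bigr).
\]
We have $\|\bm W\ve_b\|_1=1$. Since $\|\vh^{j,0}\|_2+\|\vh^{j,1}\|_2\le\sqrt2\|\vh\|_2$, we also have
\begin{equation}
\label{eq:Wupper}
    \|\bm W\vh\|_1\le(1+\delta)(1+\alpha/2)\|\vh\|_2\le(1+\alpha)\|\vh\|_2 .
\end{equation}

For the lower bound, let $\|\vh\|_2=1$, let $b$ maximize $|h_b|$, and put $t^2=1-h_b^2$. Write $r_j=\|\vh^{j,0}\|_2$ and $s_j=\|\vh^{j,1}\|_2$. The distance between the words gives
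\[
    \frac1J\sum_jr_j^2s_j^2\ge\frac14\sum_{a<a'}h_a^2h_{a'}^2=\frac18\Bigl(1-\sum_ah_a^4\Bigr)\ge\frac{t^2}8 .
\]
One of the two parts omits $b$, so $r_js_j\le t$, and therefore $\frac1J\sum_jr_js_j\ge t/8$. Moreover, $r_j^2+s_j^2=1$ implies $r_j+s_j-1=2r_js_j/(r_j+s_j+1)\ge r_js_j/2$. Applying \eqref{eq:axis} to $\vh$ and to each $\vh^{j,i}$, we conclude that
\[
    \|\bm W\vh\|_1\ge1+\frac{\alpha t}{16}-6\sqrt\delta\,t\ge1 .
\]

\textbf{Splitting the rows:}
By \eqref{eq:Wupper}, $\|\bm W^\top\vs\|_2\le1+\alpha$ for every $\vs\in\{\pm1\}^p$. Solve the semidefinite program of Lemma \ref{lem:groth} approximately for $\bm Q=\bm W\bm W^\top$, and increase each entry of the solution slightly. In polynomial time this gives a positive rational vector $\bm w$ with
\[
    \Diag(\bm w)\succeq\bm W\bm W^\top,\qquad S:=\bm 1^\top\bm w\le\frac\pi2(1+\alpha)^3 .
\]
Replace the $i$-th row of $\bm W$ by $n_i=\lceil(1-\alpha)Nw_i/S\rceil$ copies of it, each divided by $n_i$. For large $M$ this produces at most $(1-\alpha)N+p\le N$ rows. Add zero rows to obtain $\bm U\in\mathbb{Q}^{N\times M}$. Then $\|\bm U\vh\|_1=\|\bm W\vh\|_1$ for all $\vh$, and
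\[
    \bm U^\top\bm U\preceq\frac{S}{(1-\alpha)N}\,\bm W^\top\Diag(\bm w)^{-1}\bm W\preceq\frac{S}{(1-\alpha)N}\,\bm I\preceq(1+\beta)\frac{\pi}{2N}\,\bm I .\qedhere
\]
\end{proof}

We now show that hardness reaches the limits set by Lemmas \ref{lem:exact} and \ref{lem:pca}. The parameter $k$ is prescribed in advance, so the matrix is the only input.

\begin{theorem}
\label{thm:main}
Fix $\varepsilon>0$. Let $k=k(n)>1$ be any rational-valued function computable in time polynomial in $n$, and let $R=1/\sqrt k$. The following statements hold even when $\bm A$ is required to be positive definite.
\begin{enumerate}
    \item[\textup{(i)}] If $k\le n-n^\varepsilon$ for all large $n$, then \QM{} is NP-hard.
    \item[\textup{(ii)}] If $k\le(2/\pi-\varepsilon)n$ for all large $n$, then, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always returns an estimate $\bm X$ for \QM{} with $\ov(\bm X)\ge n^{-1+\varepsilon}$.
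\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\varepsilon$ is rational and less than $1/2$. Adding a multiple of $\bm I$ to $\bm A$ shifts the objective by a known constant and preserves the maximizers, so we need not make $\bm A$ positive definite in the constructions below.

Both parts use the NP-complete problem \cite{karp} of deciding whether a graph $G$ on $m$ vertices has an $\ell$-clique, where $2\le\ell\le m$. Let $n=\max\{n_0,m^{\lceil4/\varepsilon\rceil}\}$ for a sufficiently large constant $n_0$. We apply Lemma \ref{lem:graph} with
\[
    \tau=\min\Bigl\{\frac1{8n},\frac{k-1}{4k}\Bigr\},\qquad\text{so that}\qquad(1-2\tau)^2\ge1-4\tau\ge R^2 .
\]

\textbf{Part (i):}
Write $\vx=(\vy,\vz)\in\mathbb{R}^{n-m}\times\mathbb{R}^m$, and define $\bm A$ by $\vx^\top\bm A\vx=F_G(\bm 1^\top\vy,\vz)$. If $\omega(G)<\ell$, the optimal value is at most $1$ by Lemma \ref{lem:graph}(a) and (b).

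If $\omega(G)\ge\ell$, let $(h,\vz)$ maximize $F_G$ on $\Delta$. Every $\vy\ge0$ with $\bm 1^\top\vy=h$ gives $\|\vx\|_1=1$ and value at least $1+\gamma$. Since $n-m\ge k+1$, spreading $\vy$ evenly gives
\[
    \|\vx\|_2^2\le\frac1{k+1}+4\tau^2\le R^2 .
\]
Concentrating $\vy$ on one coordinate gives $\|\vx\|_2\ge1-2\tau\ge R$. Some intermediate choice is feasible, so the optimal value is at least $1+\gamma$. This proves (i).

\textbf{Construction for part (ii):}
Put
\[
    M=\lceil n^{1-\varepsilon/2}\rceil,\qquad r=\lceil8/\varepsilon\rceil,\qquad N=n-M(r+m)=(1-o(1))n .
\]
Take $\bm U$ from Lemma \ref{lem:carrier} with $\beta=\varepsilon/4$. For large $n$,
\begin{equation}
\label{eq:Unorm}
    k\|\bm U\|^2\le\Bigl(1-\frac{\pi\varepsilon}2\Bigr)\Bigl(1+\frac\varepsilon4\Bigr)\frac nN\le1-\varepsilon .
\end{equation}
Let $\theta=1$ if $k\le4$, and $\theta=2/\lceil\sqrt k\rceil$ otherwise. In the second case $\theta\ge4R/3$. Thus in both cases
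\begin{equation}
\label{eq:theta}
    \theta(1-2\tau)\ge R,\qquad\theta\le\min\{1,2R\}.
\end{equation}
Finally, set $\delta=\gamma/4$ and $\Lambda=2n^2/(\theta\delta)^2$.

We combine $M$ graphs $G_1,\dots,G_M$, each on $m$ vertices, into one instance. The vector $\vx\in\mathbb{R}^n$ consists of a shared part $\vu\in\mathbb{R}^N$ and of $M$ blocks $(\vy_b,\vz_b)\in\mathbb{R}^r\times\mathbb{R}^m$. Define $\vh\in\mathbb{R}^M$ by $h_b=\bm 1^\top\vy_b/\theta$, and define $\bm A$ by
\begin{equation}
\label{eq:instance}
    \vx^\top\bm A\vx=\sum_{b=1}^MF_{G_b}(h_b,\vz_b)-\Lambda\bigl\|\vu-(1-\theta)\bm U\vh\bigr\|_2^2 .
\end{equation}
This matrix is rational and computable in polynomial time. In the next three steps we assume that at least one of the graphs has an $\ell$-clique, so that $\varphi^*:=\max_b\varphi(G_b)\ge1+\gamma$.

\textbf{The optimal value is at least $\varphi^*$:}
Choose $b$ with $\varphi(G_b)=\varphi^*$, and let $(h,\vz)$ maximize $F_{G_b}$ on $\Delta$. By Lemma \ref{lem:graph}, $G_b$ has an $\ell$-clique and $\|\vz\|_1\le2\tau$. Set $\vu=(1-\theta)h\bm U\ve_b$ and $\vz_b=\vz$, take any $\vy_b\ge0$ with $\bm 1^\top\vy_b=\theta h$, and let the other blocks vanish. Then $\|\vx\|_1=1$ and $\vx^\top\bm A\vx=\varphi^*$. If $\vy_b$ is spread evenly, \eqref{eq:Unorm} and \eqref{eq:theta} give
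\[
    \|\vx\|_2^2\le\|\bm U\|^2+\frac{\theta^2}r+4\tau^2\le\Bigl(1-\varepsilon+\frac\varepsilon2+\frac1{16n}\Bigr)R^2\le R^2 .
\]
If $\vy_b$ is concentrated on one coordinate, then $\|\vx\|_2\ge\theta(1-2\tau)\ge R$. Again some intermediate choice is feasible.

\textbf{Every maximizer selects one graph with an $\ell$-clique:}
Let $\vx$ be any maximizer. Put $\bm d=\vu-(1-\theta)\bm U\vh$, and define $\vt\in\mathbb{R}^M$ by $t_b=|h_b|+\|\vz_b\|_1$. By Lemma \ref{lem:graph}(a),
\begin{equation}
\label{eq:value}
    \varphi^*\le\vx^\top\bm A\vx\le\sum_b\varphi(G_b)t_b^2-\Lambda\|\bm d\|_2^2 .
\end{equation}
In particular, $\|\vt\|_2\ge1$. Since $\|\vt\|_1\le1/\theta\le\sqrt n$, inequality \eqref{eq:value} also gives $\Lambda\|\bm d\|_2^2\le2n$, and so $\|\bm d\|_1\le\theta\delta$. Lemma \ref{lem:carrier} now yields
\begin{equation}
\label{eq:ulower}
    \|\vu\|_1\ge(1-\theta)\|\vh\|_2-\theta\delta .
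\end{equation}
Combining this with $\|\vx\|_1\le1$ and $\|\vy_b\|_1\ge\theta|h_b|$, we get
\[
    1+\theta\delta\ge(1-\theta)\|\vh\|_2+\theta\|\vh\|_1+\sum_b\|\vz_b\|_1\ge(1-\theta)\|\vt\|_2+\theta\|\vt\|_1 .
\]
Hence $\|\vt\|_1\le1+\delta$. From now on let $b$ index the largest entry of $\vt$. From $1\le\|\vt\|_2^2\le t_b\|\vt\|_1$ we obtain
\begin{equation}
\label{eq:conc}
    1-\delta\le t_b\le1+\delta,\qquad\sum_{a\ne b}t_a\le2\delta .
\end{equation}
If $G_b$ had no $\ell$-clique, \eqref{eq:value} would give $\varphi^*\le(1+\delta)^2+8\delta^2<1+\gamma$. So $G_b$ has an $\ell$-clique.

Let $P_a$ be the set of coordinates of block $a$, and let $\vx_{P_a}\in\mathbb{R}^n$ agree with $\vx$ on $P_a$ and vanish elsewhere. Let $\bm c_a\in\mathbb{R}^n$ equal $\bm U\ve_a$ on the shared part and vanish elsewhere. By \eqref{eq:ulower} and \eqref{eq:conc},
\[
    \sum_{a\ne b}\|\vx_{P_a}\|_1\le1-\|\vu\|_1-\|\vx_{P_b}\|_1\le1+\theta\delta-t_b\le2\delta .
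\]
Moreover, $\|\vu-(1-\theta)h_b\bm U\ve_b\|_1\le\|\bm d\|_1+\sum_{a\ne b}|h_a|\le3\delta$. Therefore
\begin{equation}
\label{eq:decomp}
    \vx=(1-\theta)h_b\bm c_b+\vx_{P_b}+\bm\xi,\qquad|h_b|\le2,\qquad\|\bm\xi\|_2\le5\delta\le\frac1n\le\frac R{\sqrt M}.
\end{equation}

\textbf{A good estimate lets us discard a graph:}
Let $\bm X$ be an estimate with $\ov(\bm X)\ge n^{-1+\varepsilon}$. Let $\vx$ be a maximizer attaining this overlap, and let $b$ be the index that it selects. From $\bm X$ we can compute the scores
\[
    s_a=k\,\bm c_a^\top\bm X\bm c_a+\sum_{i\in P_a}X_{ii},\qquad a=1,\dots,M .
\]
Since $\bm X$ is positive semidefinite with trace one, $\sum_as_a\le k\|\bm U\|^2+1\le2$. The smallest score is thus at most $2/M$. Applying the triangle inequality to \eqref{eq:decomp} in the seminorm defined by $\bm X$ gives
\[
    \sqrt{\vx^\top\bm X\vx}\le2R\sqrt{s_b}+R\sqrt{s_b}+\frac R{\sqrt M}.
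\]
If $s_b\le2/M$, then $\ov(\bm X)<36/M\le n^{-1+\varepsilon}$, a contradiction. So an index of smallest score differs from $b$. If we discard the graph with that index, one of the remaining graphs still has an $\ell$-clique.

\textbf{Deciding the clique problem:}
We finish with a list-pruning argument of the kind used for P-selective sets \cite{selman}. Other results on the hardness of approximating a witness appear in \cite{feige}. Suppose that the algorithm in (ii) exists. Given $G$, we maintain a list of vertex subsets, initially containing only the full vertex set. Each subset represents its induced subgraph, padded to $m$ vertices with isolated vertices.

Process the non-adjacent pairs $\{i,j\}$ of distinct vertices of $G$ one at a time. For each pair, replace every set $S$ in the list by $S\setminus\{i\}$ and $S\setminus\{j\}$. Then, while the list has at least $M$ members, build \eqref{eq:instance} from $M$ of them, run the algorithm, and discard a member of smallest score.

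If some member of the list contains an $\ell$-clique, this remains true after each operation. For the replacement step, the reason is that no clique contains both $i$ and $j$. For the discarding step, it follows from the previous step of the proof when one of the $M$ chosen members contains an $\ell$-clique, and it is trivial otherwise. At the end every member is a clique, so $\omega(G)\ge\ell$ if and only if some member has at least $\ell$ vertices. The list never exceeds $2M$ members, and the algorithm is called at most $m^2M$ times. Hence P${}={}$NP, which proves (ii).
\end{proof}

Both parts apply to every fixed rational $k>1$. For example, at $k=2$ the problem (SPCA) is solved by inspecting all pairs of coordinates, yet it is NP-hard to find a vector whose cosine with some maximizer of the relaxation is at least $n^{-1/2+\varepsilon}$.

Theorem \ref{thm:main} is sharp in three respects. The exponent $-1$ in (ii) is attained by $\bm X=\bm I/n$. The constant $2/\pi$ cannot be increased, by Lemma \ref{lem:pca}. Finally, if $n-k=n^{o(1)}$, Lemma \ref{lem:exact} solves the problem in time $2^{n^{o(1)}}$ times a polynomial, so NP-hardness in that range would refute the Exponential Time Hypothesis \cite{ipz}.

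Because the hard instances are positive definite, the results extend to the inequality variant.

\begin{corollary}
\label{cor:ineq}
For positive definite $\bm A$ and $k>1$, Theorem \ref{thm:main} and Lemmas \ref{lem:exact} and \ref{lem:pca} also hold for \QMI.
\end{corollary}

\begin{proof}
The objective is strictly convex, so every maximizer $\vx$ of \QMI{} is an extreme point of the feasible set. If $\|\vx\|_2<R$, then $\vx$ is an extreme point of the $L_1$ ball, and hence $\|\vx\|_2=1>R$, a contradiction. Thus $\|\vx\|_2=R$, and the two problems have the same maximizers and the same optimal value.
\end{proof}

\section*{Data Availability}
This work uses no data.

\end{document}
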